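# Single-Iteration Stability of an ADMM-Based Distributed Kalman-like Observer for Weakly Unstable Agents on Switching Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed state estimation for linear time-varying agents with local and relative measurements, under uniform boundedness, invertibility, and observability. De Carli, Bastianello, and Dimarogonas proved that an ADMM-based Kalman-like observer is exponentially stable on a fixed graph under a small-gain condition. We modify their observer by running ADMM on the state, propagating its internal variables through the agent dynamics, and using a locally computed matrix penalty. The small-gain condition is then replaced by a bound on an instability index $\iota$ of the agent models.

If $\iota=0$, as for time-invariant agents with spectral radius at most one, a single iteration per sample gives uniform exponential and input-to-state stability on arbitrarily switching graphs of bounded degree. The same holds for $\iota$ below an explicit threshold. On a fixed graph, $O(1+\log(1+\iota))$ iterations suffice for any $\iota$. The constants depend on the model family and the assumed bounds, but not on the number of agents.

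Conversely, suppose that the index of a shift-invariant model family exceeds a fixed multiple of a small observability constant. Then no deterministic observer communicating along the switching sensing graph has a size-independent error bound, however many messages it uses.

**Index Terms:** Multi-agent systems, ADMM, cooperative localization, switching graphs, observer design.

## I. Introduction

In cooperative localization, each agent estimates its own state from relative measurements and, possibly, absolute ones. The global state grows with the network, so an agent should store and transmit only quantities associated with its current neighbors. Mobile agents face two further constraints: their neighbors change, and few messages can be exchanged between samples.

De Carli, Bastianello, and Dimarogonas [1] obtained an observer with local storage for a fixed graph. They keep the information matrix sparse through a forgetting factor $\gamma$ [2], and compute the Kalman correction by $H$ iterations of the partition-based alternating direction method of multipliers (ADMM) [3]. Their main result [1, Thm. 1] gives uniform global exponential stability (UGES) when the correction gain $\varepsilon$ satisfies

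$$
\varepsilon<\frac{(1-\sqrt\gamma)(1-\mu^H)}{c_{12}c_{21}+(1-\sqrt\gamma)c_{22}}.
$$

Here $\mu$ is a contraction factor obtained by compactness, and the $c_{ij}$ are interconnection gains. A revised version of [1] drops $\varepsilon$ and still uses a small-gain argument. Since $\mu$ depends on $\varepsilon$, decreasing the gain need not enforce the condition. In fact, that observer can diverge for all small $\varepsilon$ (Proposition 1).

Three other lines of work are related to ours. The first tracks time-varying optimization problems with few iterations per sample. It includes single-time-scale distributed recursive least squares [4] and prediction-correction ADMM [5]. From these we take the ideas of iterating directly on an exponentially weighted cost and of predicting between samples.

The second concerns distributed observers on switching networks. Neutrally stable plants are treated in [6], plants that commute with the coupling matrices in [7], and exponentially unstable plants in [8], [9]. In these works every node estimates the whole state of a common time-invariant plant.

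The third is low-gain design [10]. Chitour and Sigalotti [11] showed that a controllable single-input system can be stabilized under persistent excitation if its eigenvalues have nonpositive real part, and that this fails for general dynamics. Our results have a similar form. Our penalty adapts the classical Gramian construction of stabilizing gains [12], and our index is motivated by null controllability with vanishing energy [13].

Under the assumptions of Sections II and III, the contributions are the following.

1. We give a modification of the observer of [1] that is UGES and input-to-state stable on arbitrarily switching graphs whenever $\iota$ is below an explicit threshold (Theorem 1). If $\iota=0$, one iteration per sample suffices on every uniformly observable network. This includes the double-integrator agents simulated in [1].
2. On a fixed graph, we cover all agent models, with an explicit iteration count that is logarithmic in $1+\iota$.
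3. For shift-invariant model families and size-independent guarantees on switching graphs, we show that no deterministic distributed observer improves the linear dependence of the threshold on the observability constant (Theorem 2). In particular, $\iota=0$ is necessary and sufficient for such guarantees at every level of observability.

*Notation.* Norms are Euclidean or induced, and $\|x\|_W^2=x^\top Wx$. The order $\preceq$ is the semidefinite order. Omitting an agent or edge index denotes stacking for vectors and block-diagonal concatenation for dynamics and penalty matrices.

## II. System Model

The agents $i\in\mathcal V=\{1,\dots,N\}$ have states in $\mathbb R^d$ and evolve as

$$
x_{i,k+1}=A_{i,k}x_{i,k}+B_{i,k}u_{i,k}+w_{i,k},
$$

with known inputs $u_{i,k}$ and disturbances $w_{i,k}$. Each sequence $(A_{i,k})_{k\ge0}$ belongs to a *model family* $\mathcal A$, which may consist of just these $N$ sequences.

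At time $k$, sensing and communication take place on an undirected graph $(\mathcal V,\mathcal E_k)$. For $e\in\mathcal V\cup\mathcal E_k$, let $x_e=E_ex$ be the state of the vertex $e$, or the stacked states of the endpoints of the edge $e$. The measurements are

$$
y_{e,k}=C_{e,k}x_{e,k}+\nu_{e,k},
$$

or $y_k=C_kx_k+\nu_k$ in stacked form. Any $C_{e,k}$ may vanish. The measurement weights of [1] are absorbed into $C_{e,k}$ and $y_{e,k}$.

**Assumption 1 (Boundedness and invertibility).** There are constants $\bar a,\bar a_{\rm inv},\Delta\ge1$ and $\bar c$ such that every sequence in $\mathcal A$ satisfies $\|A_k\|\le\bar a$ and $\|A_k^{-1}\|\le\bar a_{\rm inv}$, all degrees are at most $\Delta$, and $\|C_k\|\le\bar c$.

Let $\Phi(t,k)$ be the transition matrix of the network from time $k$ to time $t$, in either direction. Let $\Phi_A(t,k)$ be that of a single model $A\in\mathcal A$.

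**Assumption 2 (Uniform observability).** There are an integer $K\ge1$ and $\alpha_1>0$ such that

$$
\sum_{t=m}^{m+K}\|C_t\Phi(t,m)x\|^2\ge\alpha_1\|x\|^2\qquad\text{for all }m\ge0\text{ and all }x.
$$

No connectivity or dwell time is required, and an edge need never reappear.

**Definition 1 (Instability index).** Let

$$
\omega_T=\inf\Big\{\sum_{s=1}^T\|\Phi_A(k-s,k)x\|^2:\ A\in\mathcal A,\ k\ge T,\ \|x\|=1\Big\}.
$$

This sequence is positive and nondecreasing. The index of $\mathcal A$ is $\iota=\lim_{T\to\infty}1/\omega_T$.

Thus $\iota>0$ when free trajectories can reach unit size after arbitrarily long pasts of bounded energy.

**Lemma 1 (Values of the index).** Under Assumption 1:

(a) $\iota\le\bar a^2-1$.

(b) If $\mathcal A$ contains a constant matrix of spectral radius $\beta>1$, then $\iota\ge\beta^2-1$.

(c) Suppose there is $c_0$ such that each $A\in\mathcal A$ admits complex matrices $P_k$, with $\|P_k\|,\|P_k^{-1}\|\le c_0$, for which $P_{k+1}^{-1}A_kP_k$ is block upper triangular with a time-independent partition. Suppose also that the forward transition matrices of each diagonal block have norm at most $c_0$. Then $\iota=0$.

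The proof is in Appendix A. By the Schur decomposition, (c) covers constant matrices of spectral radius at most one. It also covers integrator chains written in rotating frames, and unit upper triangular models such as the linearized unicycle.

## III. Information-Form Observer and Distributed Correction

### A. Local information update and prediction

Each $e\in\mathcal V\cup\mathcal E_k$ carries an information pair. For an edge, both endpoints store it. The recursion is

$$
\begin{aligned}
S_{e,k}&=S^-_{e,k}+C_{e,k}^\top C_{e,k},&
z_{e,k}&=z^-_{e,k}+C_{e,k}^\top y_{e,k},\\
S^-_{e,k+1}&=\gamma A_{e,k}^{-\top}S_{e,k}A_{e,k}^{-1},&
z^-_{e,k+1}&=\gamma A_{e,k}^{-\top}z_{e,k}+S^-_{e,k+1}E_eB_ku_k.
\end{aligned}\tag{1}
$$

Initially $S^-_{e,0}\succeq0$ and $z^-_{e,0}=S^-_{e,0}E_e\hat x_0^-$, where $\hat x_0^-$ is the prior estimate. The pair of an edge is discarded when the edge disappears. An edge that appears at a time $k\ge1$ starts from $S^-_{e,k}=0$ and $z^-_{e,k}=0$.

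Set $S_k=\sum_eE_e^\top S_{e,k}E_e$ and $z_k=\sum_eE_e^\top z_{e,k}$, and define $S_0^-$ likewise. On a fixed graph, $S_k^{-1}z_k$ is the centralized Kalman-like estimate of [1].

**Assumption 3 (Forgetting factor).** The factor $\gamma\in(0,1)$ satisfies $\gamma\bar a_{\rm inv}^2\le1$. Moreover, $S_0^-\succeq s_0I$ with $s_0>0$, and $S_k\preceq\bar sI$ for all $k$.

The proof in [1] uses the same properties. If $\gamma\bar a_{\rm inv}^2<1$, the upper bound is automatic: (1) gives $\bar s=(\|S_0^-\|+\bar c^2)/(1-\gamma\bar a_{\rm inv}^2)$. Since all summands are positive semidefinite,

$$
C_k^\top C_k\preceq S_k\preceq\bar sI,\qquad S^-_{e,k}\preceq S_{e,k}\preceq\bar sI. \tag{2}
$$

On a fixed graph we also have

$$
S_k\succeq\underline sI,\qquad \underline s=(\gamma/\bar a^2)^K\min\{s_0,\alpha_1\}. \tag{3}
$$

To see this, unroll (1), keeping only the prior when $k<K$ and only the last $K+1$ measurements otherwise. On a switching graph, (3) can fail.

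### B. Partition-based ADMM with predicted variables

Agent $i$ owns a fixed number of *ports*. This number lies between $1$ and $\Delta$ and is at least the agent's largest degree. At each sample, the agent assigns distinct ports $p(i,j)$ to its neighbors $j$ in any manner. Unassigned ports are idle. A port $p$ with owner $i(p)$ stores two vectors $a_p,b_p\in\mathbb R^d$, both of which estimate $x_{i(p)}$.

Write $v=(a,b)$, $(Lx)_p=x_{i(p)}$, and $Ux=(Lx,Lx)$. Then

$$
2\|x\|^2\le\|Ux\|^2\le2\Delta\|x\|^2. \tag{4}
$$

Given penalties $W_i\succeq I$, the norm $\|\cdot\|_W$ on port vectors weights port $p$ by $W_{i(p)}$.

Let $\phi_e(x_e)=\frac12x_e^\top S_{e,k}x_e-z_{e,k}^\top x_e$, and define

$$
J(\xi,\zeta)=\sum_i\Big[\phi_i(\xi_i)+\frac12\sum_{j:\{i,j\}\in\mathcal E_k}\phi_{ij}(\xi_i,\zeta_{p(j,i)})\Big].
$$

Here $\zeta_{p(j,i)}$ is agent $i$'s copy of $x_j$. For $\rho>0$ and $\alpha\in(0,1)$, one iteration consists of

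$$
(\xi,\zeta)=\arg\min\Big\{J(\xi,\zeta)+\frac\rho2\|L\xi-a\|_W^2+\frac\rho2\|\zeta-b\|_W^2\Big\}, \tag{5}
$$

$$
a^+=(1-\alpha)a+\alpha(2\zeta-b),\qquad b^+=(1-\alpha)b+\alpha(2L\xi-a). \tag{6}
$$

Problem (5) separates across agents, and $\zeta_p=b_p$ at idle ports. An iteration needs one exchange, in which agent $i$ sends $\zeta_{p(j,i)}$ and $b^+_{p(i,j)}$ to neighbor $j$. With $W=I$ and no idle ports, this is the iteration of [1], [3] with dual variable $\rho v$, applied to the state instead of the correction.

### C. Local design of the penalty

**Definition 2.** For $\sigma>0$ and $\lambda\in(0,1)$, a penalty sequence is *$(\sigma,\lambda)$-admissible* if, for some $\overline W$ and all $i,k$,

$$
I\preceq W_{i,k}\preceq\overline WI,\qquad
A_{i,k}^\top W_{i,k+1}A_{i,k}\preceq\lambda^2(W_{i,k}+\sigma I). \tag{7}
$$

**Lemma 2 (Penalty recursion).** Let Assumption 1 hold and $\sigma>\iota$. Choose $T$ and $\lambda\in(0,1)$ with $\sigma\lambda^{2T}\omega_T\ge1$. Then each agent can generate a $(\sigma,\lambda)$-admissible penalty causally from its own model, storing two $d\times d$ matrices. The bound $\overline W$ does not depend on $N$.

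*Proof.* Omit the index $i$ and let $\mathcal R_k(Y)=\lambda^2A_k^{-\top}(Y+\sigma I)A_k^{-1}$. Start from $(W_0,W_0')=((\bar a/\lambda)^{2T}I,0)$ and set

$$
(W_{k+1},W'_{k+1})=
\begin{cases}
(\mathcal R_k(W_k'),\,0),&T\text{ divides }k+1,\\
(\mathcal R_k(W_k),\,\mathcal R_k(W_k')),&\text{otherwise}.
\end{cases}
$$

Monotonicity of $\mathcal R_k$ gives $W_k'\preceq W_k$. Hence $W_{k+1}\preceq\mathcal R_k(W_k)$, which is the last inequality in (7).

For $k<T$, we have $W_k\succeq(\bar a/\lambda)^{2(T-k)}I\succeq I$. For $k\ge T$, the matrix $W_k$ is obtained from zero by between $T$ and $2T$ consecutive updates. Therefore

$$
W_k\succeq\sigma\sum_{s=1}^T\lambda^{2s}\Phi_A(k-s,k)^\top\Phi_A(k-s,k)\succeq\sigma\lambda^{2T}\omega_TI\succeq I.
$$

In both cases we can take $\overline W=\bar a_{\rm inv}^{4T}\big((\bar a/\lambda)^{2T}+2T\sigma\big)$. ∎

### D. The observer

The algorithm has one further parameter, $\theta\ge0$. A positive value is used only on fixed graphs.

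**Algorithm 1.** Initialize $v_{0,0}=U\hat x_0^-$. At each sample $k$:

1. Assign ports. Exchange relative measurement data, $A_{i,k}$, $B_{i,k}u_{i,k}$, $W_{i,k}$, and the relevant $b_p$ with the current neighbors. Apply the first line of (1).
2. For $h=0,\dots,H-1$, obtain $\xi_{k,h}$ and $v_{k,h+1}$ from $v_{k,h}$ by (5)–(6), using the penalty
$$
W_{k,h}=I+(1+\theta)^{-h}(W_k-I).
$$
3. Solve (5) with $v_{k,H}$ and $W_{k,H}$, and output $\hat x_k=\xi_{k,H}$.
4. Apply the second line of (1), update the penalty, and predict every port $p$ of agent $i$:
$$
a_p\leftarrow A_{i,k}a_p+B_{i,k}u_{i,k},\qquad b_p\leftarrow A_{i,k}b_p+B_{i,k}u_{i,k}.
$$
The result is $v_{k+1,0}$.

The observer state of an agent consists of $O(\Delta d^2)$ numbers. A preliminary exchange as in Step 1 is also needed in [1], to form the relative innovations.

In [1], the dual variables are instead carried over unchanged to the next sample. The next result, proved in Appendix B, shows why we modify that scheme.

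**Proposition 1.** There is a uniformly observable network of two scalar agents, with a fixed graph and $A_{i,k}=\pm1$, with the following property. For every $H\ge1$ and $\alpha,\gamma\in(0,1)$, and all sufficiently small $\varepsilon/\rho$, Algorithm 1 of [1] has an unbounded estimation error for some initialization.

## IV. Stability Analysis

The error system is a cascade of the information recursion and the ADMM recursion. By (7), prediction increases the weighted energy of the latter by at most $\sigma$ times its Euclidean energy. We show that ADMM removes a multiple of the Euclidean energy, with a constant that does not deteriorate as the penalty grows.

### A. Error dynamics

Define

$$
\tilde v_k=v_{k,0}-Ux_k,\qquad g_{e,k}=z_{e,k}-S_{e,k}x_{e,k},\qquad X_k=(\tilde v_k,g_k).
$$

Up to a constant, $\phi_e(x_{e,k}+\eta)=\frac12\eta^\top S_{e,k}\eta-g_{e,k}^\top\eta$. Hence the shifted variables $\xi-x_k$, $\zeta-Lx_k$, and $v-Ux_k$ satisfy (5)–(6) with $z$ replaced by $g$.

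The shifted objective in (5) is $\rho$-strongly convex. Its gradient at zero has norm at most

$$
\sqrt{1+\Delta}\,\big(\|g_k\|+\rho\overline W\|v-Ux_k\|\big).
$$

Each iteration is therefore a linear map of $(v-Ux_k,g_k)$ whose norm is bounded independently of $N$ and $k$. It follows that

$$
\tilde v_{k+1}=\Psi_k\tilde v_k+\Lambda_kg_k-Uw_k,\qquad
\|\hat x_k-x_k\|\le\kappa_0\|X_k\|, \tag{8}
$$

where $\|\Lambda_k\|\le\kappa_0$, and $\kappa_0$ depends only on $\Delta,\bar a,\rho,H,\overline W$.

We call $\tilde v_{k+1}=\Psi_k\tilde v_k$ the *unforced system*. It consists of Steps 2 and 4 with $z=0$ and $u=0$.

### B. ADMM subsystem

**Lemma 3 (Dissipation, uniformly in the penalty).** Let (2) hold. Consider (5)–(6) with $z=0$ and any penalties $W_i\succeq I$. Put

$$
\delta=\|v\|_W^2-\|v^+\|_W^2,\qquad
c_1=\frac{\rho+\bar s}{4\alpha(1-\alpha)},\qquad
c_2=\frac{2+\bar s/\rho}{4\alpha(1-\alpha)}.
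$$

Then $\delta\ge0$ and

$$
\xi^\top S_k\xi\le c_1\delta,\qquad
\|v-U\xi\|^2\le c_2\delta,\qquad
\|v^+-U\xi\|^2\le c_2\delta. \tag{9}
$$

*Proof.* We proceed in three steps.

*Step 1: optimality.* The quadratic form $Q=2J$ is positive semidefinite, and $Q(\xi,L\xi)=\xi^\top S_k\xi$. Each occupied port occurs in exactly one edge term, with weight $1/2$. Thus (2) gives

$$
Q(0,\eta)\le\tfrac{\bar s}{2}\|\eta\|_W^2. \tag{10}
$$

At the minimizer of (5), set

$$
Q_0=Q(\xi,\zeta),\quad f=a-L\xi,\quad l=b-\zeta,\quad r=L\xi-\zeta,\quad s=f+l.
$$

If $Q[\cdot,\cdot]$ is the bilinear form of $Q$, stationarity reads

$$
Q[(\xi,\zeta),(\xi',\zeta')]=\rho\langle f,L\xi'\rangle_W+\rho\langle l,\zeta'\rangle_W
\quad\text{for all }(\xi',\zeta').
$$

Test this with $(\xi,\zeta)$ and with $(0,l)$. Using Cauchy–Schwarz and (10) in the second case, we get

$$
Q_0=\rho\langle f,L\xi\rangle_W+\rho\langle l,\zeta\rangle_W,\qquad
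\sqrt2\,\|l\|_W\le\sqrt{\bar sQ_0}/\rho. \tag{11}
$$

*Step 2: energy identity.* By (6), $v^+=(1-\alpha)v+\alpha v^{\rm r}$, where

$$
v=(L\xi+f,\ \zeta+l),\qquad v^{\rm r}=(\zeta-l,\ L\xi-f).
$$

By (11), $\|v\|_W^2-\|v^{\rm r}\|_W^2=4Q_0/\rho$. Also, $v-v^{\rm r}=(s+r,s-r)$. With $R^2=\|s\|_W^2+\|r\|_W^2$, we obtain

$$
\delta=\frac{4\alpha Q_0}{\rho}+2\alpha(1-\alpha)R^2
\ge\alpha(1-\alpha)\Big(\frac{4Q_0}{\rho}+2R^2\Big). \tag{12}
$$

*Step 3: the bounds.* Since $(\xi,L\xi)=(\xi,\zeta)+(0,r)$, inequality (10) gives

$$
\xi^\top S_k\xi\le\big(\sqrt{Q_0}+\sqrt{\bar s/2}\,R\big)^2
\le\frac{\rho+\bar s}{4}\Big(\frac{4Q_0}{\rho}+2R^2\Big)\le c_1\delta.
$$

Next, $v-U\xi=(s-l,\ l-r)$ and $v^{\rm r}-U\xi=(-r-l,\ l-s)$. By (11), both vectors have $W$-norm at most $R+\sqrt{\bar sQ_0}/\rho$. Cauchy–Schwarz and (12) bound the square of this quantity by $c_2\delta$. The same bound holds for their convex combination $v^+-U\xi$. Since $W\succeq I$, (9) follows. ∎

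### C. Kalman-like subsystem

**Lemma 4.** Under Assumptions 1 and 3, we have $\gamma\bar a_{\rm inv}\le\sqrt\gamma<1$ and

$$
\|g_{k+1}\|\le\gamma\bar a_{\rm inv}\|g_k\|+\bar s\sqrt{1+\Delta}\,\|w_k\|+\sqrt{\bar s}\,\|\nu_{k+1}\|.
$$

*Proof.* For a vertex or a surviving edge, (1) gives

$$
g_{e,k+1}=\gamma A_{e,k}^{-\top}g_{e,k}-S^-_{e,k+1}E_ew_k+C_{e,k+1}^\top\nu_{e,k+1}.
$$

For a new edge only the last term is present, and discarded edges contribute nothing. Stack these identities and use (2) together with $\sum_e\|E_ew\|^2\le(1+\Delta)\|w\|^2$. ∎

### D. Stability of the interconnection

Define

$$
c_3=4H(K+1)\bar a^{2K}c_2,\qquad
M=2c_3+\frac{8\Delta\bar a^{2K}\big(c_1+2(K+1)\bar sc_3\big)}{\alpha_1}.
$$

**Theorem 1 (UGES and input-to-state stability).** Let Assumptions 1–3 hold, and fix any $\rho>0$, $\alpha\in(0,1)$, and $H\ge1$. Consider either of the following cases.

(i) The graphs are arbitrary, $\theta=0$, and $\sigma_*=1/((K+1)M)$.

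(ii) The graph is fixed, $0<\theta\le(4\Delta c_1/\underline s+2c_2)^{-1}$, and $\sigma_*=(1+\theta)^H-1$.

Run Algorithm 1 with a $(\sigma,\lambda)$-admissible penalty, where $\sigma<\sigma_*$. Lemma 2 provides such a penalty whenever

$$
\iota<\sigma_*.
$$

Then there are $\kappa>0$ and $\bar\lambda\in(0,1)$ such that, for all $k\ge k_0\ge0$ and every $X_{k_0}$,

$$
\|\hat x_k-x_k\|+\|X_k\|\le\kappa\bar\lambda^{k-k_0}\|X_{k_0}\|
+\kappa\sum_{t=k_0}^{k-1}\bar\lambda^{k-1-t}\big(\|w_t\|+\|\nu_{t+1}\|\big). \tag{13}
$$

The constants depend only on the bounds in Assumptions 1–3 and on $\gamma,\rho,\alpha,H,\sigma,\lambda,\overline W$. In case (ii), any $\bar\lambda\in(\max\{\lambda,\gamma\bar a_{\rm inv}\},1)$ is allowed.

The proof uses one more estimate, which converts observability into dissipation over a window.

**Lemma 5 (Dissipation over a window).** In case (i), consider a solution of the unforced system, and let $D_t=\|v_{t,0}\|_{W_t}^2-\|v_{t,H}\|_{W_t}^2$. If the solution is defined from time $k-K$ on, then

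$$
\|v_{k,H}\|^2\le M\sum_{t=k-K}^kD_t.
$$

*Proof.* Let $m=k-K$ and $\Sigma=\sum_{t=m}^kD_t$. Then $\Sigma$ is the sum of the dissipations $\delta_{t,h}$ of the $H(K+1)$ iterations in the window. We compare the iterates with the free trajectory $\chi_t=\Phi(t,m)\xi_{m,0}$.

By (9), both $v_{m,0}$ and $v_{m,1}$ are within $\sqrt{c_2\delta_{m,0}}$ of $U\chi_m$. Each later iteration moves $v$ by at most $2\sqrt{c_2\delta_{t,h}}$. Each of the $K$ predictions multiplies the distance from $U\chi_t$ by at most $\bar a$. Hence, for $m\le t\le k$ and $0\le h\le H$,

$$
\|v_{t,h}-U\chi_t\|\le2\bar a^K\sum_{t',h'}\sqrt{c_2\delta_{t',h'}}\le\sqrt{c_3\Sigma}. \tag{14}
$$

Combining (4), (9), (14), and $c_2\le c_3$ gives $\|\xi_{t,0}-\chi_t\|^2\le2c_3\Sigma$. Assumption 2, (2), and (9) now yield

$$
\alpha_1\|\chi_m\|^2
\le2\sum_{t=m}^k\big(\|C_t\xi_{t,0}\|^2+\bar s\|\xi_{t,0}-\chi_t\|^2\big)
\le2\big(c_1+2(K+1)\bar sc_3\big)\Sigma.
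$$

Finally, (4) and (14) give $\|v_{k,H}\|^2\le2c_3\Sigma+4\Delta\bar a^{2K}\|\chi_m\|^2\le M\Sigma$. ∎

*Proof of Theorem 1.* Consider first the unforced system, and let $V_k=\|v_{k,0}\|_{W_k}^2$. By (7),

$$
V_{k+1}\le\lambda^2\|v_{k,H}\|^2_{W_k+\sigma I}. \tag{15}
$$

*Case (i).* Increasing $\lambda$ preserves (7), so we may assume $\sigma\le\lambda^{2K}\sigma_*$ with $\lambda<1$. Let $n_k=\|v_{k,H}\|^2$, and let a hat denote multiplication by $\lambda^{-2(k-k_0)}$. Then (15) becomes

$$
\hat V_{k+1}\le\hat V_k-\hat D_k+\sigma\hat n_k. \tag{16}
$$

Since $n_k\le V_k$ and $D_k\ge0$, this implies $\hat n_k\le(1+\sigma)^{k-k_0}V_{k_0}$. We use that bound for the first $K$ steps. For $k\ge k_0+K$, Lemma 5 gives

$$
\sigma\hat n_k\le\sigma M\lambda^{-2K}\sum_{t=k-K}^k\hat D_t\le\frac1{K+1}\sum_{t=k-K}^k\hat D_t.
$$

Each $\hat D_t$ belongs to at most $K+1$ of these windows. When (16) is summed, the terms $-\hat D_t$ therefore absorb all the terms $\sigma\hat n_k$ with $k\ge k_0+K$. For every $k\ge k_0$, this leaves

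$$
\hat V_k\le\Big(1+\sigma\sum_{j=0}^{K-1}(1+\sigma)^j\Big)V_{k_0}=(1+\sigma)^KV_{k_0}.
$$

*Case (ii).* By (3), (4), and (9), each iteration satisfies

$$
\|v^+\|^2\le4\Delta\|\xi\|^2+2c_2\delta\le\delta/\theta.
$$

Equivalently, $\|v^+\|^2_{W+\theta I}\le\|v\|_W^2$. The penalties of Step 2 satisfy $W_{k,h}+\theta I=(1+\theta)W_{k,h+1}$. Induction on $h$ gives

$$
V_k\ge(1+\theta)^H\|v_{k,H}\|^2_{W_{k,H}}=\|v_{k,H}\|^2_{W_k+\sigma_*I}.
$$

With (15), this yields $V_{k+1}\le\lambda^2V_k$.

*Conclusion.* In both cases,

$$
\|\Psi_{k-1}\cdots\Psi_{k_0}\|\le\big(\overline W(1+\sigma)^K\big)^{1/2}\lambda^{k-k_0}.
$$

Apply variation of constants to (8) and bound $g_k$ by Lemma 4. With $\lambda_0=\max\{\lambda,\gamma\bar a_{\rm inv}\}$, the convolution of the two geometric sequences is at most $(j+1)\lambda_0^j$ at lag $j$. This is bounded by a constant times $\bar\lambda^j$ for every $\bar\lambda>\lambda_0$, which proves (13). ∎

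**Corollary 1.** Under Assumptions 1–3, for any $\rho>0$ and $\alpha\in(0,1)$, estimate (13) holds in each of the following situations.

(a) $\iota=0$, the graphs and $H\ge1$ are arbitrary, $\theta=0$, and the penalty of Lemma 2 is used with any $\sigma\in(0,\sigma_*)$.

(b) $\bar a=1$, the graphs and $H\ge1$ are arbitrary, and $W_{i,k}\equiv I$.

(c) The graph is fixed, $\theta$ is as in case (ii), $H>\log(1+\iota)/\log(1+\theta)$, and the penalty of Lemma 2 is used with $\sigma\in(\iota,\sigma_*)$.

*Proof.* Parts (a) and (c) are immediate. In (b), the identity is admissible for every $\sigma>0$ with $\lambda^2=1/(1+\sigma)$, and $\theta$ has no effect. ∎

**Remark 1 (Tuning).** In (a), the design needs a lower bound on $\sigma_*$, and hence bounds on the constants in the assumptions. In (b), no knowledge of $K$ or $\alpha_1$ is needed. In particular, (b) covers the network of Proposition 1. The number of agents does not enter (13), although $\alpha_1$ can itself decrease with $N$ when absolute measurements are scarce.

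**Remark 2 (Rate).** Suppose the graph is fixed, $\gamma\bar a_{\rm inv}^2<1$, and $(1+\theta)^H>\bar a^2/\gamma$ with $\theta$ as in case (ii). Then $W\equiv I$ is admissible with some $\sigma<\sigma_*$ and $\lambda<\sqrt\gamma$. Hence (13) holds with $\bar\lambda=\sqrt\gamma$, the rate that [1] proves for the exact centralized correction.

## V. Necessity of the Index Condition

We now show that, on switching graphs, more communication cannot remove the restriction on $\iota$.

A *distributed observer* is any deterministic causal algorithm in which agent $i$ estimates $x_i$ from its measurements and from messages of its current neighbors. Memory, message size, and the number of rounds per sample are unrestricted. Every agent may know all models and graphs in advance. A family $\mathcal A$ is *shift-invariant* if it contains $(A_{k+1})_{k\ge0}$ whenever it contains $(A_k)_{k\ge0}$.

**Theorem 2 (Converse).** Let $\mathcal A$ be shift-invariant and satisfy the bounds of Assumption 1. Let $0<c\le1$ and $c<\iota$. For every $\Gamma>0$ there are a time $T$ and a finite switching network with models in $\mathcal A$ such that:

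- Assumptions 1–2 hold with $\Delta=K=1$, $\bar c=\sqrt2$, and $\alpha_1=c/(3\bar a_{\rm inv}^2)$.
- With zero inputs, disturbances, and prior estimate, every distributed observer satisfies $\|\hat x_T-x_T\|\ge\Gamma\|x_0\|$ for some $x_0\ne0$.

*Proof.* We construct a trajectory that starts small, reaches unit size at one agent, and is invisible to that agent.

*Step 1: trajectories with small past energy.* Let $\omega=1/\iota$, and choose $\eta>0$ with $c(1+\eta)^2\omega<1$. For every $n$, Definition 1 provides a model, a time $k_n\ge n$, and a free trajectory of unit norm at $k_n$ with the following property. Its squared norms $\varphi_s^{(n)}$ at the times $k_n-s$ satisfy

$$
\sum_{s=1}^n\varphi_s^{(n)}\le(1+\eta)\omega.
$$

Along a diagonal subsequence, $\varphi_s^{(n)}\to\varphi_s$ for every $s$. The limits satisfy $\varphi_s\ge\bar a^{-2s}>0$ and $\sum_s\varphi_s\le(1+\eta)\omega$. Put $\psi_s=(1+\eta)\varphi_s$ and $\bar\psi=\sum_{s\ge1}\psi_s$, so that $c\bar\psi<1$.

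For each integer $\tau\ge0$, take $n\ge\tau$ far enough along the subsequence and shift time by $k_n-\tau$. This gives a model $A^\tau\in\mathcal A$ and a free trajectory $\chi^\tau$ with

$$
\|\chi_\tau^\tau\|=1,\qquad \|\chi_t^\tau\|^2\le\psi_{\tau-t}\quad(0\le t<\tau). \tag{17}
$$

*Step 2: the network.* Form a finite rooted tree whose root has label $T$. An agent with label $\tau$ has model $A^\tau$ and one child with each label $0,\dots,\tau-1$.

At time $t$, the only edges join the nonroot agents of label $t$ to their parents. These edges form a matching. If a child $j$ has label $t$ and its parent $i$ has label $\tau$, their measurement is

$$
y_{ij,t}=\sqrt c\,x_{i,t}-O_jx_{j,t},
$$

where $O_j$ is orthogonal and $O_j\chi_t^t=\chi_t^\tau/\|\chi_t^\tau\|$. Agents with label less than $t$ measure their own state. There are no other measurements. Different measurements involve disjoint agents, so $\|C_t\|\le\sqrt2$.

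To check observability, fix $t$ and $x$. Let $Y$ be the sum of $\|x_j\|^2$ over agents with label at most $t$. These agents measure their own state at time $t+1$, so $Y\le\bar a_{\rm inv}^2\|C_{t+1}A_tx\|^2$. Every other agent $i$ is matched at time $t$ with a distinct child $j$ of label $t$, and

$$
c\|x_i\|^2\le2\|\sqrt c\,x_i-O_jx_j\|^2+2\|x_j\|^2.
$$

Summing and using $c\le1$, we obtain

$$
c\|x\|^2\le2\|C_tx\|^2+3Y\le3\bar a_{\rm inv}^2\big(\|C_tx\|^2+\|C_{t+1}A_tx\|^2\big).
$$

This is Assumption 2 with the stated constants.

*Step 3: indistinguishable trajectories.* Give the root amplitude $1$. If agent $i$ has label $\tau$ and amplitude $m_i$, give its child of label $t$ the amplitude $\sqrt c\,m_i\|\chi_t^\tau\|$. Let each agent follow its amplitude times its trajectory in (17). Then every relative measurement is zero.

Consider the set of agents with label at least $t$. It shrinks as $t$ increases. At time $t$, it has no edge to its complement and receives only zero measurements. By induction on $t$, the data held by these agents through time $t$ are the same for the initial states $x_0$ and $-x_0$.

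The root therefore produces the same estimate at time $T$ in both cases. Its two possible states are opposite unit vectors, so one of the errors is at least $1$.

*Step 4: size of the initial state.* Let $Z_\tau$ be the squared norm of the initial state of a subtree whose top agent has label $\tau$ and amplitude $1$. Then $Z_0=1$, and (17) gives

$$
Z_\tau\le\psi_\tau+c\sum_{t=0}^{\tau-1}\psi_{\tau-t}Z_t\qquad(\tau\ge1).
$$

Summation yields $(1-c\bar\psi)\sum_{\tau=0}^nZ_\tau\le1+\bar\psi$ for all $n$. Hence $\|x_0\|^2=Z_T\to0$. Choosing $T$ with $Z_T\le\Gamma^{-2}$ completes the proof. ∎

**Corollary 2 (Characterization).** For a shift-invariant family with the bounds of Assumption 1, the following are equivalent.

1. $\iota=0$.
2. For every $(\Delta,\bar c,K,\alpha_1)$, one tuning of Algorithm 1 with $H=1$ satisfies (13), with common constants, on all switching networks obeying Assumptions 1–2.
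3. For every $(\Delta,\bar c,K,\alpha_1)$ there is $\Gamma$ such that each of these networks has a distributed observer whose disturbance-free error obeys $\|\hat x_k-x_k\|\le\Gamma\|\hat x_0^--x_0\|$ for all $k$.

*Proof.* For 1 ⇒ 2, choose $\gamma\bar a_{\rm inv}^2<1$, $S^-_{i,0}=I$, and zero initial edge information, and apply Corollary 1(a). For 2 ⇒ 3, note that without disturbances

$$
\|X_0\|\le\big(\sqrt{2\Delta}+\bar s\sqrt{1+\Delta}\big)\|\hat x_0^--x_0\|.
$$

Theorem 2 gives 3 ⇒ 1. ∎

**Remark 3 (Order of the threshold).** Take $\Delta=K=H=1$, $\bar c=\sqrt2$, and $\alpha_1\le1/(3\bar a_{\rm inv}^2)$. Fix $\rho$ and $\alpha$, and fix $\gamma$ and $S_0^-$ as in the last proof. The formula for $M$ gives $\sigma_*\ge c_4\alpha_1$, with $c_4>0$ independent of $\alpha_1$.

Thus one iteration gives size-independent stability when $\iota<c_4\alpha_1$. For a shift-invariant family, no distributed observer does so when $\iota>3\bar a_{\rm inv}^2\alpha_1$. The converse concerns bounds that are uniform in $N$, and does not exclude convergence on an individual network.

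**Remark 4 (The growth rate is not the right criterion).** For time-invariant models, Lemma 1 shows that $\iota=0$ exactly when all spectral radii are at most one. For time-varying models, subexponential growth is not enough. The scalar sequences

$$
A_k^{(m)}=\frac{1+|k-m|}{1+|k+1-m|},\qquad m\in\mathbb Z,
$$

form a shift-invariant family with $|\Phi_A(k,t)|\le1+|k-t|$. However, $\Phi_{A^{(m)}}(m-s,m)=1/(1+s)$ for $1\le s\le m$. Hence $\omega_T\le\pi^2/6-1$ and $\iota>1$.

## VI. Conclusions

Predicting the ADMM variables and adapting the penalty to the agent dynamics replaces the small-gain condition of [1] by a bound on an instability index. When the index vanishes, one iteration per sample suffices under Assumptions 1–3, even with arbitrary switching. For shift-invariant families, vanishing of the index is also necessary for size-independent estimation on all uniformly observable switching networks.

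The analysis uses scalar forgetting and synchronous, reliable exchanges on the links present at each sample. Matrix forgetting, one-way packet losses, and the exact constant in the threshold are not treated here.

## Appendix

### A. Proof of Lemma 1

For unit $x$, we have $\|\Phi_A(k-s,k)x\|\ge\bar a^{-s}$. Summing the squares gives (a).

For (b), evaluate the real symmetric matrix $\sum_{s=1}^T(A^{-s})^\top A^{-s}$ on a complex unit eigenvector of $A$ whose eigenvalue has modulus $\beta$. This gives $\omega_T\le\sum_{s\ge1}\beta^{-2s}=1/(\beta^2-1)$.

For (c), suppose that $\omega=\sup_T\omega_T<\infty$. For every $T$, choose a trajectory that comes within $1$ of the infimum defining $\omega_T$. Write it in the triangular coordinates and relabel its final time as $0$. We obtain $\eta_{-T},\dots,\eta_0$ with

$$
c_0^{-1}\le\|\eta_0\|\le c_0,\qquad \sum_{s=1}^T\|\eta_{-s}\|^2\le c_0^2(\omega+1).
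$$

There are finitely many partitions, and the triangular matrices are uniformly bounded. A diagonal subsequence therefore converges to a block triangular system on the negative integers, together with a nonzero square-summable trajectory $\eta$. The forward transition matrices of its diagonal blocks are still bounded by $c_0$.

Let $\eta^{(j)}$ be the last block of $\eta$ that is not identically zero. It evolves under its diagonal block alone. Hence $\|\eta^{(j)}_{-s}\|\le c_0\|\eta^{(j)}_{-s'}\|$ for all $s'\ge s$. The right-hand side tends to zero as $s'\to\infty$, so $\eta^{(j)}\equiv0$, a contradiction. ∎

### B. Proof of Proposition 1

Let $s_k$ and $m_k$ be 3-periodic, with values $(1,1,-1)$ and $(0,0,1)$. Take $A_{1,k}=A_{2,k}=s_{k+1}s_k$, local measurements $m_kx_{i,k}$, and the relative measurement $x_{1,k}-x_{2,k}$, all with unit weights. This network is uniformly observable with $K=2$. Initialize the information contributions of [1] on their periodic orbits.

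The states that are symmetric under exchange of the agents form an invariant subspace, on which the relative innovation vanishes. Let $e_k$ be the common prior error and put $\eta=\varepsilon/\rho$. Let $q\in\mathbb R^2$ be $\eta$ times an agent's dual vector, and let $y\in\mathbb R^2$ be $\varepsilon$ times its primal vector. In both, the component for the agent's own variable comes first.

In these variables, an iteration of [1] is

$$
(I+\eta G_k)y=q+\eta(m_ke_k,0)^\top,
$$

$$
q_1^+=(1-\alpha)q_1+\alpha(2y_2-q_2),\qquad
q_2^+=(1-\alpha)q_2+\alpha(2y_1-q_1),
$$

where $G_k\succeq0$ is 3-periodic and independent of $\eta$. After $H$ iterations and a final primal step, $e_{k+1}=s_{k+1}s_k(e_k-y_1)$, and $q$ is retained.

Use the coordinates $(s_ke_k,\bar q,\check q)$, where $\bar q=(q_1+q_2)/2$ and $\check q=(q_1-q_2)/2$. Let $\mathcal M(\eta)$ be the transition matrix over one period. It is analytic near $\eta=0$.

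At $\eta=0$ we have $y=q$. Then $\bar q$ is constant, and each iteration multiplies $\check q$ by $1-2\alpha$. Since $s_0+s_1+s_2=1$,

$$
\mathcal M(0)=\begin{pmatrix}1&-1&*\\0&1&0\\0&0&\tau\end{pmatrix},\qquad
\tau=(1-2\alpha)^{3H}\in(-1,1).
$$

For small $\eta$, start from $(1,0,0)$. Throughout the period, $q=O(\eta)$ and $e_k=s_k+O(\eta)$. Each iteration then adds $\alpha\eta m_ks_k+O(\eta^2)$ to $\bar q$. Since $\sum_{k=0}^2m_ks_k=-1$, we get $\mathcal M_{21}(\eta)=-H\alpha\eta+O(\eta^2)$. Expanding the determinant gives

$$
\det(I-\mathcal M(\eta))=-H\alpha(1-\tau)\eta+O(\eta^2).
$$

This is negative for small $\eta>0$, so $\mathcal M(\eta)$ has a real eigenvalue greater than one.

Along the corresponding solution, $e_k$ is not identically zero. Otherwise $q$ would follow unforced ADMM iterations, which cannot increase its norm by Lemma 3. Hence $e_k$ is unbounded. ∎
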